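\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\ep}{\varepsilon}
\newcommand{\bep}{\bar\varepsilon}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Nc}{\mathcal N}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The thin jet limit of the semigeostrophic shallow water equations,
with and without dry regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the motion of thin jets in the doubly periodic semigeostrophic
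shallow water equations as the deformation radius $\delta$ tends to zero.
The jet initially follows smooth closed curves. Its potential vorticity is
bounded, monotone across the jet and uniform outside it. The depth changes by
order one across the jet, and may vanish on one side. We prove that, over times
of order $\delta^{-3}$, every bounded weak solution follows the modified
Korteweg--de Vries curve flow, for as long as the curves stay embedded.
The depth is within $O(\delta)$ of a step function in $L^1$, which is the optimal
order, and each intermediate depth contour is a graph within $O(\delta)$ of the
curves. The same holds for the entropic approximation with parameter at most
$\delta^{11}$. The proof rests on an exact identity along the Hopf--Lax
semigroup, which turns the Wasserstein Moreau--Yosida energy into a diffuse
length functional. It uses no regularity theory for the Monge--Amp\`ere equation
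or for the free boundary.
\end{abstract}

\section{Introduction}

The semigeostrophic shallow water (SWSG) equations model a rotating fluid layer
at large scales, without assuming that its depth is nearly constant. In
geostrophic coordinates they transport a density $\sigma$, the inverse potential
vorticity, and the depth $h$ is recovered from $\sigma$ by optimal transport (OT).
\citet{CG} constructed global weak solutions, and \citet{CCF} constructed smooth
periodic solutions for short times. For the incompressible equations,
\citet{CM} proved convergence of the entropic approximation and \citet{Arm}
studied the limit towards the Euler equations. \citet{BCFM} wrote the SWSG energy
as a Moreau--Yosida envelope in Wasserstein space and built an entropic method
on its dual formulation. Their main experiment is a meandering jet at small
Burger number, for which they had no analytical solution to compare with.
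None of the theorems above says how such a jet moves.

Oceanography has a formal answer. A jet whose width is the deformation radius,
and whose meanders are much longer, should move with normal velocity proportional
to the derivative of its curvature \citep{CPR,NDS}. The curvature then solves the
modified Korteweg--de Vries (mKdV) equation, so the motion is integrable
\citep{GP}. There are three obstacles to a proof for the SWSG equations. First,
a jet of width $\delta$ has shear of order one, while its meanders take a time
$\delta^{-3}$ to evolve. A direct stability estimate therefore loses a factor
$\exp(C\delta^{-3})$. Second, the depth changes by order one across the jet, so
the Monge--Amp\`ere relation between $\sigma$ and $h$ stays fully nonlinear in
the limit. Third, at the edge of a lens or an outcropping current the depth
vanishes, and this relation degenerates at a free boundary. The last two
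obstacles are absent from quasigeostrophic models, where the inversion is a
linear convolution and the layer cannot dry out.

Here we prove the thin jet law for the SWSG equations on the torus, including
the outcropping case. We consider jets whose potential vorticity is bounded,
monotone across the jet and uniform outside it, and which join depths $a\ge0$
and $b>a$. Let the boundary of a set $E_t$ move by the mKdV curve flow and stay
smooth and embedded for $0\le t\le T$, with time measured in units of
$\delta^{-3}$. Theorem \ref{main} shows that every bounded weak solution that
starts from such a jet along $\partial E_0$ satisfies
\[
 \sup_{0\le t\le T}\|h_t-a-(b-a)1_{E_t}\|_{L^1}\le C\delta .
\]
The jet also keeps its profile of velocity against depth, with relative error
$O(\delta)$ in the kinetic energy norm. Theorem \ref{cont} shows that each depth
contour strictly between $a$ and $b$ is a graph within $O(\delta)$ of
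$\partial E_t$. It also bounds the total length of the jets for all later times.
The hypotheses concern only the initial data and the limiting curves. In
particular, uniqueness of weak solutions is not needed. Both theorems cover the
continuous entropic model of \citet{BCFM} when its parameter is at most
$\delta^{11}$. We know of no earlier proof of the thin jet law for the
semigeostrophic equations.

Our method is a relative energy estimate. Comparing a curve with a vector field
that is shortened quadratically away from it is an idea of \citet{JS} for the
binormal flow. \citet{JSe} applied it to Euler flows whose vorticity is assumed
to stay concentrated. We borrow the diffuse interface version, and a weighted
volume error, from the work of \citet{FLS} on the Allen--Cahn equation.
Subtracting the energy from a Casimir goes back to \citet{Arn}, and
differentiating integrals along the Hopf--Lax semigroup is familiar from
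transport inequalities \citep{BGL}. The main new steps are Propositions
\ref{identity} and \ref{coercive}. The first writes a Casimir minus the
Moreau--Yosida energy as a nonnegative defect plus an average of functionals of
the type of \citet{MM}, each calibrated by the same one-dimensional jet. The
second turns this averaged information into a bound on the physical momentum
flux, up to the edge of the dry region.

Section 2 sets up the equations, the jet profiles and the curve flow. Section 3
contains the estimates at a fixed time, and Section 4 states and proves the two
theorems.

\section{The OT formulation and thin jets}

\subsection{Recovering the depth}

We work on $\T^2=\R^2/\mathbb Z^2$ and identify functions with their periodic
lifts. Integrals and the norms $\|\cdot\|_p$ are taken over $\T^2$ unless stated
otherwise. The Coriolis parameter is $f=1$ and gravity is $g=\delta^2$, with
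$0<\delta\le1$. Fix $0\le a<b$. Given a density $a\le\sigma\le b$, the depth
minimises
\begin{equation}\label{primal}
 \tfrac12W_2^2(h,\sigma)+\tfrac{\delta^2}{2}\int h^2
\end{equation}
among densities with the same mass as $\sigma$. We use the dual problem. For
continuous $k$, set $Q_0k=k$ and
\[
 Q_sk(y)=\min_{x\in\R^2}\Big\{k(x)+\frac{|x-y|^2}{2s\delta^2}\Big\},\qquad
 \Dc_\sigma(k)=\int\sigma\,Q_1k-\frac12\int k^2,
\]
and let $H(\sigma)=\sup_k\Dc_\sigma(k)$. The following facts are standard
\citep{CG,BCFM}. We include a proof for the torus.

\begin{proposition}\label{static}
Let $a\le\sigma\le b$.
\begin{itemize}
\item[(i)] $\Dc_\sigma$ has a unique maximiser $h\in C(\T^2)$. It satisfies
$a\le h\le b$, the function $|x|^2/2+\delta^2h$ is convex, and
$v:=\delta\nabla h$ satisfies $|v|^2\le2b$.
\item[(ii)] The map $x\mapsto x+\delta v(x)$ pushes $h\,dx$ forward to
$\sigma\,dy$. With $\psi=Q_1h$, we have $h\,dx$-almost everywhere
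\begin{equation}\label{hoskins}
 \psi(x+\delta v)=h+\tfrac12|v|^2,\qquad \delta\nabla\psi(x+\delta v)=v.
\end{equation}
Moreover $h$ minimises \eqref{primal}, and the minimum is $\delta^2H(\sigma)$.
\item[(iii)] Let $X(y)=y-\delta^2\nabla\psi(y)$. For continuous $k$,
\begin{equation}\label{gap}
 H(\sigma)-\Dc_\sigma(k)=\tfrac12\|h-k\|_2^2+\int\sigma\Delta_k,
\end{equation}
where $\Delta_k=k(X)+|X-y|^2/(2\delta^2)-Q_1k\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
We have $Q_1k\le k$, $Q_1(k\wedge b)=(Q_1k)\wedge b$ and
$Q_1(k\vee a)\ge(Q_1k)\vee a$. Replacing $k$ by $k\wedge b$ thus lowers
$\int\sigma Q_1k$ by at most $b\int(k-b)_+$, and lowers $\frac12\int k^2$ by at
least as much. Replacing $k$ by $k\vee a$ raises the first integral by at least
$a\int(a-k)_+$, and the second by at most as much. So we may assume $a\le k\le b$.

Next, $\tilde k(x)=\max_y\{Q_1k(y)-|x-y|^2/(2\delta^2)\}$ satisfies
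$Q_1k\le\tilde k\le k$ and $Q_1\tilde k=Q_1k$. So we may also assume that
$|x|^2/2+\delta^2k$ is convex. Then
$k+\frac12|\delta\nabla k|^2\le k(x+\delta^2\nabla k)\le b$, and a maximiser $h$
exists by compactness.

For almost every $y$, the minimum defining $Q_1h(y)$ is attained only at $X(y)$.
The first variation of $\Dc_\sigma$ therefore gives $X_\#(\sigma\,dy)=h\,dx$.
Hence $h$ is differentiable at $X(y)$ for $\sigma$-almost every $y$, and there
$y=X+\delta^2\nabla h(X)$. This gives the push-forward property,
\eqref{hoskins}, and
$H(\sigma)=\frac12\int h^2+\int\sigma|X-y|^2/(2\delta^2)$. Weak duality then
shows that $h$ minimises \eqref{primal}. Finally $\int\sigma k(X)=\int hk$ gives
\eqref{gap}, which implies uniqueness.
\end{proof}

\subsection{Entropic regularisation and weak solutions}

For $0<\ep\le1/2$, replace $Q_1$ in $\Dc_\sigma$ by
\[
 Q^\ep k(y)=-\frac{\ep}{\delta^2}\log\int
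 \exp\Big(-\frac{\delta^2k(x)+\frac12\dist(x,y)^2}{\ep}\Big)dx .
\]
This is the regularised dual problem of \citet[Section 3.1]{BCFM}, for the cost
$\frac12\dist^2$, after eliminating one potential. The functional is strictly
concave, coercive and upper semicontinuous on $L^2$. We call its maximiser
$h^\ep$ and its maximum $H_\ep(\sigma)$, and set $\psi^\ep=Q^\ep h^\ep$.
Comparison with the positive part shows that $h^\ep\ge0$. For $\ep=0$ these
symbols mean $h$, $H$ and $\psi$. We write $\bep=2\ep(1+\log(1/\ep))$, with
$\bep=0$ if $\ep=0$.

Let $J$ be the anticlockwise rotation by $\pi/2$. The SWSG equations transport
$\sigma$ by the geostrophic velocity $\delta^2J\nabla\psi$. \emph{Throughout the
paper, $t$ is $\delta^3$ times the physical time.} The equations and their
entropic approximation are then
\begin{equation}\label{sg}
 \partial_t\sigma+\delta^{-1}\dv(\sigma J\nabla\psi^\ep)=0 .
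\end{equation}
A \emph{weak solution} is a nonnegative, bounded, weakly-$*$ continuous curve
$(\sigma_t)_{t\ge0}$ in $L^\infty(\T^2)$ that satisfies \eqref{sg} in the sense of
distributions.

\begin{proposition}\label{weak}
Let $0\le\ep\le1/2$.
\begin{itemize}
\item[(i)] If $a\le\sigma\le b$ then, with $C$ depending only on $b$,
\[
 0\le H_\ep-H\le\frac{\bep}{\delta^2},\qquad
 \|h^\ep-h\|_2^2\le\frac{2\bep}{\delta^2},\qquad
 \int\sigma|\nabla\psi^\ep-\nabla\psi|\le\frac{C\sqrt{\bep}}{\delta^2}.
\]
\item[(ii)] Every initial density $a\le\sigma_0\le b$ has a weak solution. Along
any weak solution, $\sigma_t$ is a rearrangement of $\sigma_0$ and
$H_\ep(\sigma_t)$ is constant.
\end{itemize}
\end{proposition}

\begin{proof}
(i) We may assume $\ep>0$ and $\sigma\not\equiv0$. The optimality condition for
$k=h^\ep$ is
\[
 \delta^2k(x)+\ep\log k(x)=\ep\log\int\sigma(y)
 \exp\Big(\frac{\delta^2\psi^\ep(y)-\frac12\dist(x,y)^2}{\ep}\Big)dy .
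\]
The right side is $1$-Lipschitz, hence so is $\delta^2k$. The torus has unit
area, so $Q^\ep\ge Q_1$. Integrating only over a disc of radius $\ep$ around a
minimum point gives $Q^\ep k\le Q_1k+\bep/\delta^2$. Thus
$H\le H_\ep\le\Dc_\sigma(k)+\bep/\delta^2$. With \eqref{gap}, this proves the
first two bounds and $\delta^2\int\sigma\Delta_k\le\bep$.

Put $\Psi=\delta^2\psi^\ep$ and let $w\in\R^2$. Using $X(y)$ as a competitor in
$Q_1k(y+w)$ gives
\[
 \Psi(y+w)\le\Psi(y)+\bep+\delta^2\Delta_k(y)
 +\delta^2w\cdot\nabla\psi(y)+\tfrac12|w|^2 .
\]
Equivalently,
\[
 \delta^2w\cdot(\nabla\psi^\ep-\nabla\psi)\le\bep+\delta^2\Delta_k
 +\big[\Psi+w\cdot\nabla\Psi+\tfrac12|w|^2-\Psi(\cdot+w)\big].
\]
The function $\Psi-|y|^2/2$ is concave, being a soft minimum of concave
functions. So the bracket is nonnegative, and by periodicity its integral is
$|w|^2/2$. Let $w$ range over the four coordinate vectors of length
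$\sqrt{\bep}$, and integrate the positive parts against $\sigma\le b$. This is
the third bound.

(ii) Fix $\delta$ and $\ep$. On bounded sets of densities, the maximisers
$h^\ep$ are equi-Lipschitz and have the same mass as $\sigma$. By compactness and
uniqueness, $h^\ep$ and $\psi^\ep$ converge uniformly when $\sigma$ converges
weakly-$*$. By semiconcavity, $\nabla\psi^\ep$ then converges in $L^1$, and it is
bounded in $L^\infty\cap BV$.

We use the following theorem of \citet{Amb}. For a bounded divergence-free field
in $L^1_{\rm loc}([0,\infty);BV)$, the continuity equation has a unique bounded
solution for each bounded datum, and this solution is transported by a measure
preserving flow. The rearrangement property follows. For existence we freeze the
velocity on short time steps, as in \citet{BB}. The resulting curves are bounded
and weakly-$*$ equicontinuous, and the continuity of $\nabla\psi^\ep$ just proved
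lets us pass to the limit.

Since $H_\ep$ is a maximum of affine functions of $\sigma$,
\[
 \int\psi^\ep_t(\sigma_{t'}-\sigma_t)\le H_\ep(\sigma_{t'})-H_\ep(\sigma_t)
 \le\int\psi^\ep_{t'}(\sigma_{t'}-\sigma_t).
\]
By \eqref{sg}, the left side equals
$\delta^{-1}\int_t^{t'}\!\int\sigma_r\nabla\psi^\ep_t\cdot J\nabla\psi^\ep_r\,dr$.
This is $o(t'-t)$, because $J$ is antisymmetric and $r\mapsto\nabla\psi^\ep_r$ is
bounded and continuous in $L^1$. The same applies to the right side, so
$H_\ep(\sigma_t)$ has zero derivative.
\end{proof}

\subsection{Jet profiles}

A straight jet has depth $\bar h(x_1/\delta)$, where $\bar h$ rises from $a$ to
$b$. We describe it by its slope as a function of its depth, $\bar h'=p(\bar h)$.
Its potential vorticity $(1+\bar h'')/\bar h$ is then $q(\bar h)$, where
\[
 q(z)=\frac{1+p(z)p'(z)}{z}.
\]

\begin{assumption}[Monotone potential vorticity]\label{profile}
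The function $p$ is Lipschitz on $[a,b]$ and positive on $(a,b)$. The function
$q$ has a bounded nonincreasing representative. Near $b$ we have
$p(z)=(b-z)/\sqrt b$. In addition, one of the following holds:
\begin{itemize}
\item[(W)] (wet case) $a>0$, and $p(z)=(z-a)/\sqrt a$ near $a$;
\item[(D)] (dry case) $a=0$ and $p(0)>0$.
\end{itemize}
\end{assumption}

The conditions at the ends say that the potential vorticity is uniform outside
the jet: $q=1/b$ near $b$ and, in case (W), $q=1/a$ near $a$. We fix a
continuous nonconstant $\bar h:\R\to[a,b]$ with $\bar h'=p(\bar h)$ wherever
$\bar h>a$. It is unique up to translation and approaches its limits
exponentially. In case (D) it vanishes on a half-line. In both cases
$x^2/2+\bar h$ is convex. The geostrophic density of the jet is given by
\[
 \Sigma(x+\bar h'(x))=1/q(\bar h(x))\quad\text{if }\bar h(x)>0,
 \qquad\Sigma=0\text{ at all other points}.
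\]
It is nondecreasing, and equals $a$ near $-\infty$ and $b$ near $+\infty$. We set
\begin{equation}\label{nu}
 F(z)=\int_a^z\zeta\,p(\zeta)\,d\zeta,\qquad
 c_*=F(b)=\int_\R\bar h\,(\bar h')^2,\qquad \nu=\frac{c_*}{b-a}.
\end{equation}

\begin{remark}\label{patch}
Patches are included. For $a>0$ take
$p(z)=\min\{(z-a)/\sqrt a,\,(b-z)/\sqrt b\}$, and for $a=0$ take
$p(z)=(b-z)/\sqrt b$. After a translation, $\Sigma=a+(b-a)1_{(0,\infty)}$.
The second example is the edge of a lens of uniform potential vorticity, and has
$\nu=b^{3/2}/6$.
\end{remark}

\subsection{The curve flow}

Let $E_t\subset\T^2$ be open, with boundary $\Gamma_t$ a nonempty finite union
of closed curves. We parametrise each curve by arc length as $\gamma(t,\ell)$,
with tangent $\tau$, so that $n=J\tau$ points into $E_t$. On the curves a prime
means $\partial_\ell$, and the curvature is defined by $\tau'=\kappa n$.

\begin{assumption}[Embedded mKdV flow]\label{curve}
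For $0\le t\le T$ the curves are smooth, embedded and disjoint, and
\begin{equation}\label{flow}
 \partial_t\gamma=-\nu\big(\kappa'n+\tfrac12\kappa^2\tau\big).
\end{equation}
\end{assumption}

Differentiating \eqref{flow} gives
$\partial_t\tau=-\nu(\kappa''+\frac12\kappa^3)n$. So arc length is preserved and
\begin{equation}\label{mkdv}
 \partial_t\kappa+\nu\big(\kappa''+\tfrac12\kappa^3\big)'=0 .
\end{equation}
In particular the length $|\Gamma_t|$ and $\int_{\Gamma_t}\kappa$ are constant.
Smooth periodic solutions of \eqref{mkdv} are global \citep{Bou}. Hence, for any
smooth $E_0$, Assumption \ref{curve} holds for every $T$ before the first contact.

Let $d=d_t$ be the signed distance to $\Gamma_t$, positive in $E_t$, and put
\[
 \chi_t=a+(b-a)1_{E_t}.
\]
Choose a constant $A$ with $\alpha:=A-\frac34\kappa^2\ge1$. Choose $r_0>0$ such
that $4\alpha r_0^2\le1$ and $(\ell,r)\mapsto\gamma+rn$ gives smooth coordinates
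on $\{|d|<3r_0\}$ for all $t\le T$. We extend $\tau,n,\kappa,\alpha$
independently of $r$. With a smooth cutoff $0\le\iota\le1$ that equals $1$ on
$[-r_0,r_0]$ and is supported in $[-2r_0,2r_0]$, define
\begin{equation}\label{xi}
 \xi=\iota(d)\,(1-\alpha d^2)\,\nabla d .
\end{equation}
Let $\vartheta$ be a smooth odd nondecreasing function of $d$ that equals $d$ for
$|d|\le r_0$ and is constant for $d\ge2r_0$. Then $|\xi|\le1$, the function
$\sqrt{1-|\xi|^2}$ is Lipschitz, and
\begin{equation}\label{weight}
 \vartheta^2\le C(1-|\xi|^2).
\end{equation}
From now on Assumptions \ref{profile} and \ref{curve} are in force. Positive
constants $c,C$ may depend on the profile, on the curves for $t\le T$, and on
fixed auxiliary functions. They never depend on $\delta$, $\ep$ or $\sigma$.

\section{The Moreau--Yosida energy as a length}

\subsection{A Hopf--Lax identity}

Along a characteristic of the Hopf--Lax semigroup that starts from the straight
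jet at depth $z$, the solution takes the value
\[
 K_s(z)=z+\tfrac s2p(z)^2,\qquad K_s'(z)=1-s+szq(z),\qquad 0\le s\le1 .
\]
The map $K_s$ is an increasing homeomorphism from $[a,b]$ onto $[K_s(a),b]$. In
case (W), $K_s(a)=a$. In case (D) we extend $K_s^{-1}$ by zero to $[0,K_s(0)]$.
On $[a,b]$ define
\[
 U=\tfrac12(K_1^{-1})^2,\qquad U^*(\sigma)=\max_{a\le z\le b}\{\sigma z-U(z)\},
 \qquad I(\sigma,z)=U^*(\sigma)+U(z)-\sigma z\ge0 .
\]
The function $U$ is Lipschitz, and $U'(K_1(z))=1/q(z)$ almost everywhere. Since
$q$ is nonincreasing, $U$ is convex. It has slope $a$ on some interval
$[a,\psi_a]$ and slope $b$ on some interval $[\psi_b,b]$, both of positive
length. In case (D) we take $\psi_a=p(0)^2/2$. Testing the maximum with $\psi_a$
and $\psi_b$ gives
\begin{equation}\label{young}
 I(\sigma,z)\ge(\sigma-a)(\psi_a-z)_+,\qquad
 I(\sigma,z)\ge(b-\sigma)(z-\psi_b)_+ .
\end{equation}

For $a\le\sigma\le b$ and Lipschitz $k:\T^2\to[a,b]$, set
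\[
 G(\sigma,k)=\frac1\delta\Big(\int U^*(\sigma)-\Dc_\sigma(k)\Big),\qquad
 G(\sigma)=G(\sigma,h)=\min_kG(\sigma,k).
\]
By Proposition \ref{weak}, every weak solution with $a\le\sigma_0\le b$ satisfies
\begin{equation}\label{conserve}
 |G(\sigma_t)-G(\sigma_0)|\le\bep/\delta^3\qquad\text{for all }t\ge0.
\end{equation}

In this subsection and the next, $\xi$ is either \eqref{xi} at a fixed time, or
zero. Let $\Xi=(\xi,\sqrt{1-|\xi|^2})$, a Lipschitz field of unit vectors in
$\R^3$. We associate with $k$ the functions
\begin{gather*}
 \eta_s=K_s^{-1}(Q_sk),\qquad v_s=\delta\nabla Q_sk,\qquad
 \rho_s=\eta_s/K_s'(\eta_s)\quad(s<1),\\
 e_s=|(v_s,0)-p(\eta_s)\Xi|^2=|v_s|^2+p(\eta_s)^2-2p(\eta_s)\,\xi\cdot v_s .
\end{gather*}
Note that $\eta_0=k$ and $\rho_s\ge c\eta_s$. The relative energy is
\[
 \Rc(\sigma,k)=\frac1\delta\int I(\sigma,Q_1k)
 +\frac1{2\delta}\int_0^1\!\!\int\rho_se_s\,ds\ \ge0 .
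\]

\begin{proposition}\label{identity}
Let $a\le\sigma\le b$ and let $k:\T^2\to[a,b]$ be Lipschitz.
\begin{itemize}
\item[(i)] The function $\eta_s$ is nonincreasing in $s$, and almost everywhere
\begin{equation}\label{eta}
 \eta_s\partial_s\eta_s=-\tfrac12\rho_s\big(|v_s|^2+p(\eta_s)^2\big),\qquad
 \delta\eta_s\nabla\eta_s=\rho_sv_s .
\end{equation}
\item[(ii)] We have
\begin{align}
 G(\sigma,k)&=\frac1\delta\int I(\sigma,Q_1k)
 +\frac1{2\delta}\int_0^1\!\!\int\rho_s\big(|v_s|^2+p(\eta_s)^2\big)ds
 \label{mm}\\
 &=\Rc(\sigma,k)-\int_0^1\!\!\int F(\eta_s)\dv\xi\,ds .\label{calib}
\end{align}
\item[(iii)] Each of the quantities
\[
 \tfrac12\Rc(\sigma,k),\qquad \frac1{2\delta}\int(k^2-\eta_s^2),\qquad
 \int_0^1\!\!\int|\nabla F(\eta_s)|\,ds
\]
lies between $0$ and $G(\sigma,k)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The function $(s,y)\mapsto Q_sk(y)$ is Lipschitz and satisfies
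$\partial_sQ_sk=-\frac12|v_s|^2$ almost everywhere \citep[Section 3.3]{Ev}.
So $\eta$ is continuous on $[0,1]\times\T^2$. Since $K_s'\ge1-s$, it is Lipschitz
away from $s=1$. On $\{\eta>a\}$ we differentiate $Q_sk=K_s(\eta_s)$ and obtain
\[
 -\tfrac12|v_s|^2=K_s'(\eta_s)\partial_s\eta_s+\tfrac12p(\eta_s)^2,\qquad
 v_s=\delta K_s'(\eta_s)\nabla\eta_s .
\]
The countably many jumps of $q$ do not matter, because the derivatives of a
Lipschitz function vanish almost everywhere on each level set. This proves
\eqref{eta} on $\{\eta>a\}$. On $\{\eta=a\}$ the left sides of \eqref{eta}
vanish almost everywhere. So do the right sides, since $v_s=0=p(a)$ in case (W)
and $\rho_s=0$ in case (D). Monotonicity follows from \eqref{eta}.

(ii) Since $U(Q_1k)=\eta_1^2/2$,
\[
 \delta G(\sigma,k)=\int I(\sigma,Q_1k)+\frac12\int(k^2-\eta_1^2).
\]
Integrating the first identity of \eqref{eta} in $s$ gives \eqref{mm}. The second
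gives $\rho_sp(\eta_s)v_s=\delta\nabla F(\eta_s)$, and \eqref{calib} follows by
integration by parts.

(iii) These bounds follow from the preceding formulas and
$2p|v_s|\le|v_s|^2+p^2$.
\end{proof}

\subsection{Coercivity in physical space}

Now take $k=h$ and write $\Rc=\Rc(\sigma,h)$. The dynamics involve $v=v_0$ and
\[
 e:=e_0=|w|^2+(1-|\xi|^2)p(h)^2,\qquad w=v-p(h)\xi ,
\]
whereas $\Rc$ only controls an average over $s$. Characteristics carry this
control back to $s=0$, except near the dry region, where they may enter
$\{\rho_s=0\}$ almost at once. There we use convexity to move the error into
deeper water. We will often use the bounds
\begin{equation}\label{elementary}
 \big||v|-p(h)\big|\le\sqrt e,\qquad|\xi\cdot v-p(h)|\le\sqrt e,
\end{equation}
which hold because $|\Xi|=1$.

\begin{proposition}\label{coercive}
Let $a\le\sigma\le b$.
\begin{itemize}
\item[(i)] There is a constant $\lambda_0>0$ with the following property. Let $h$
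be differentiable at $x_0$ and at $x=x_0+\delta r\omega$, where $|\omega|=1$,
$\omega\cdot w(x_0)\ge|w(x_0)|/2$ and $0\le r\le\lambda_0\sqrt{e(x_0)}$. Then
$e(x)\ge e(x_0)/32$.
\item[(ii)] We have
\begin{equation}\label{coer}
 \int h\big(|v|^2+p(h)^2\big)\le C\delta\,G(\sigma),\qquad
 \int he\le C\delta\big(\Rc+\delta^2G(\sigma)\big).
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(i) Convexity of $|x|^2/2+\delta^2h$ gives $\omega\cdot(v(x)-v(x_0))\ge-r$.
The field $p(h)\Xi$ changes by at most $Cr$ between the two points. Hence
\[
 \sqrt{2e(x)}\ge\big(\omega\cdot w+p(h)\Xi_3\big)(x)
 \ge\big(\tfrac12|w|+p(h)\Xi_3\big)(x_0)-Cr\ge\tfrac12\sqrt{e(x_0)}-Cr .
\]
Take $\lambda_0=1/(4C)$.

(ii) Let $L$ be the Lipschitz constant of $\Xi$, and put
$P=\delta\Rc+L^2\delta^2\int h|v|^2$. We prove that $\int he\le CP$. For $\xi=0$
we have $L=0$ and $\Rc=G(\sigma)$, so this is the first bound in \eqref{coer}.
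Inserting the first bound in $P$ then gives the second.

Set $m=\frac12(p(a)^2-|v|^2)$. We divide the points where $h$ is positive and
differentiable into three sets,
\[
 \Omega_1=\{m\le4h\},\qquad\Omega_2=\{m>4h,\ m\ge c_0e\},\qquad
 \Omega_3=\{4h<m<c_0e\},
\]
with a small constant $c_0$ chosen below. In case (W), $m\le0$ and only
$\Omega_1$ occurs.

\emph{The set $\Omega_1$.} Let $0<s\le1/8$ and $Y_s(x)=x+s\delta v(x)$. The
function minimised in $Q_sh(Y_s(x))$ is strictly convex and has a critical point
at $x$. Therefore
\[
 Q_sh(Y_s)=h+\tfrac s2|v|^2,\qquad v_s(Y_s)=v .
\]
Convexity also gives $|Y_s(x)-Y_s(x')|\ge(1-s)|x-x'|$. Thus
$\int u\circ Y_s\le2\int u$ for every Borel function $u\ge0$ on $\T^2$.

Write $\eta=\eta_s(Y_s(x))$ for $x\in\Omega_1$. In case (D),
$Q_sh(Y_s)-K_s(0)=h-sm\ge h/2$, so $\eta\ge ch$. In case (W),
$\eta\ge a\ge ch$. In both cases $\rho_s(Y_s)\ge ch$ and
$K_s(\eta)=h+\frac s2|v|^2$. The last identity says
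$\eta-h=\frac s2(|v|^2-p(\eta)^2)$, so
\[
 |p(\eta)-p(h)|\le C\big||v|-p(\eta)\big|\le C\sqrt{e_s(Y_s)} .
\]
The triangle inequality in $\R^3$ now gives
$\sqrt e\le C\sqrt{e_s(Y_s)}+CL\delta|v|$. Hence
\[
 he\le C(\rho_se_s)\circ Y_s+CL^2\delta^2h|v|^2\qquad\text{on }\Omega_1 .
\]
Integrating in $x$ and over $0<s\le1/8$ gives $\int_{\Omega_1}he\le CP$.

\emph{The set $\Omega_2$.} We are now in case (D). By \eqref{hoskins},
$\psi_a-\psi(x+\delta v)=m-h$, and this is at least $3m/4$ on
$\Omega_2\cup\Omega_3$. By \eqref{young},
\[
 \int_{\Omega_2\cup\Omega_3}hm\le\frac43\int\sigma(\psi_a-\psi)_+
 \le\frac43\delta\Rc .
\]
Thus $\int_{\Omega_2}he\le CP$. Since $h<m/4$ on $\Omega_2\cup\Omega_3$, we have
also shown that
\begin{equation}\label{trunc}
 \int h\min(h,e)\le CP .
\end{equation}

\emph{The set $\Omega_3$.} Let $x_0\in\Omega_3$ and $\theta=\sqrt{e(x_0)}\le C$.
At $x_0$ we have $\big||v|^2-p(h)^2\big|\le2m+Ch\le Cc_0\theta^2$. So we can fix
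$c_0\le1$ such that, at every such point,
\[
 |v|\ge p(0)/2,\qquad 2v\cdot w=e+|v|^2-p(h)^2\ge0 .
\]
The unit vectors $\omega$ with $\omega\cdot v(x_0)\ge|v(x_0)|/2$ and
$\omega\cdot w(x_0)\ge|w(x_0)|/2$ then contain an arc of length $\pi/6$. Take
$\omega$ in this arc, and $x=x_0+\delta r\omega$ with
$\lambda\theta/2\le r\le\lambda\theta$. For a small fixed $\lambda\le\lambda_0$,
convexity gives
\[
 h(x)\ge r\,\omega\cdot v(x_0)-r^2/2\ge c\theta ,
\]
and (i) gives $e(x)\ge\theta^2/32$ for almost every such $x$. So
$h\min(h,e)\ge c\theta^3$ on this annular sector. As $h(x_0)\le\theta^2$, polar
coordinates give
\[
 (he)(x_0)\le\theta^4\le
 C\int_{|x-x_0|\le C\delta}\frac{(h\min(h,e))(x)}{\delta\,|x-x_0|}\,dx .
\]
The integral of this kernel does not depend on $\delta$. Integrating in $x_0$
and using \eqref{trunc} gives $\int_{\Omega_3}he\le CP$.
\end{proof}

\subsection{Averaging across the jet}

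From here on $\xi$ is \eqref{xi}. We fix $t\le T$, omit it from the notation, and
set
\[
 \Vc=\int\vartheta(\chi-\sigma)=\int|\vartheta|\,|\chi-\sigma|,\qquad
 \Nc=(\delta^2+\Rc+\Vc)^{1/2}.
\]
Equation \eqref{sg} tells us about $\sigma$, while \eqref{calib} involves
$F(\eta_s)$. To compare them we need to know the terms of order $\delta$. For
expressions linear in a smooth function $\phi$, we write $X\simeq Y$ if
\[
 X-Y=\beta\delta\int_\Gamma\phi+O\big(\|\phi\|_{C^1}\delta\Nc\big).
\]
Here the number $\beta$ may depend only on the profile, on $s$, and on the
functions $\Lambda,\Theta$ below. Its value will not be needed.

\begin{proposition}\label{average}
Let $a\le\sigma\le b$ with $G(\sigma)\le M$, and let $\eta_s$ be associated with
$h$. With constants that also depend on $M$:
\begin{itemize}
\item[(i)] $\|\sigma-\chi\|_1+\|h-\chi\|_1\le C\Nc$.
\item[(ii)] If $\Lambda\in C^1[a,b]$ and $|\Lambda'(z)|\le Cz$, then
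$\int\phi\Lambda(\eta_s)\simeq\int\phi\Lambda(h)$, uniformly for $0\le s\le1$.
\item[(iii)] If $\Theta\in C[a,b]$ and $|\Theta(z)|\le Czp(z)^2$, then
$\int\phi\Theta(h)\simeq0$.
\item[(iv)] $\int\phi F(h)\simeq\nu\int\phi(\sigma-a)$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $\Rc\le2M$, we have $\Rc\le C\Nc$. By \eqref{coer} and the Cauchy--Schwarz
inequality,
\begin{equation}\label{cs}
 \int h\big(|v|+p(h)\big)\sqrt e\le C\delta\Nc .
\end{equation}

(i) If $0\le u\le b$, then $\int u\le Cr+r^{-1}\int|\vartheta|u$ for every $r>0$.
So $(\int u)^2\le C\int|\vartheta|u$, which proves the bound for $\sigma$. The
bound for $h$ follows in the same way from
\begin{align*}
 \int|\vartheta|\,|\chi-h|-\Vc&=\int h\big(\vartheta(x+\delta v)-\vartheta(x)\big)\\
 &=-\frac{\delta^2}2\int h^2\Delta\vartheta+O(\delta^2)=O(\delta^2).
\end{align*}

(ii) For later use, we let $\eta_s$ be associated with any Lipschitz
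$k:\T^2\to[a,b]$. Put $\Pi=\|k-\chi\|_1+\delta G(\sigma,k)$. Since
$|\Lambda(k)-\Lambda(\eta_s)|\le C(k^2-\eta_s^2)$, Proposition
\ref{identity}(iii) gives $\|\Lambda(\eta_s)-\Lambda(\chi)\|_1\le C\Pi$.
Integrating by parts, for $s<1$,
\begin{equation}\label{flux}
 \int\phi\,\xi\cdot\nabla\Lambda(\eta_s)=-\int\Lambda(\eta_s)\dv(\phi\xi)
 =\big(\Lambda(b)-\Lambda(a)\big)\int_\Gamma\phi+O(\Pi).
\end{equation}
Let $\tilde\Lambda'=p\Lambda'$. By \eqref{eta},
\[
 \big|\partial_s\Lambda(\eta_s)+\delta\,\xi\cdot\nabla\tilde\Lambda(\eta_s)\big|
 \le C\rho_se_s .
\]
We integrate against $\phi$ and in $s$, and apply \eqref{flux} to
$\tilde\Lambda$. For $0\le s\le1$ this gives
\begin{equation}\label{shift}
 \int\phi\big(\Lambda(\eta_s)-\Lambda(k)\big)
 =-s\delta\Big(\int_a^bp\Lambda'\Big)\int_\Gamma\phi
 +O\big(\delta\Pi+\delta\Rc(\sigma,k)\big).
\end{equation}
For $k=h$ the error is $O(\delta\Nc)$, by (i).

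(iii) Define $\Lambda$ by $\Lambda'=\Theta/p$, with $\Lambda'=0$ where $p=0$. Then
\[
 \Theta(h)=\delta\,\xi\cdot\nabla\Lambda(h)+\Lambda'(h)\big(p(h)-\xi\cdot v\big).
\]
Use \eqref{flux} with $s=0$ for the first term. The second is bounded by
$Chp(h)\sqrt e$, so \eqref{cs} applies.

(iv) Take a smooth partition of unity $\pi_a+\pi_0+\pi_b=1$ on $[a,b]$ as follows.
The function $\pi_b$ equals $1$ near $b$, and is supported in a small
neighbourhood of $b$ on which $K_1\ge\psi_b+c$. In case (W), $\pi_a$ equals $1$
near $a$, and is supported in a small neighbourhood of $a$ on which
$K_1\le\psi_a-c$. In case (D), $\pi_a=0$. In both cases $\pi_0\le Cp$ and
$\hat\pi=\pi_0\circ K_1^{-1}$ is Lipschitz.

By \eqref{young}, $|\sigma-b|\pi_b(\eta_1)\le CI(\sigma,\psi)$. Together with (ii),
this gives
\[
 \int\phi\,\sigma\pi_b(\eta_1)\simeq\int\phi\,b\,\pi_b(\eta_1)
 \simeq\int\phi\,b\,\pi_b(h),
\]
and the same holds at the endpoint $a$. For the middle term, \eqref{hoskins} gives
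\[
 \int\phi\,\sigma\pi_0(\eta_1)
 =\int h\,\phi(x+\delta v)\,\hat\pi\big(h+\tfrac12|v|^2\big).
\]
Replacing $|v|^2$ by $p(h)^2$ turns the last factor into $\pi_0(h)$. This costs
$O(\delta\Nc)$, by \eqref{elementary} and \eqref{cs}. Replacing
$\phi(x+\delta v)$ by $\phi(x)$ then costs $C\delta\int h|v|p(h)\le C\delta^2$.
Hence $\int\phi\sigma\simeq\int\phi S(h)$, where
$S(z)=a\pi_a(z)+z\pi_0(z)+b\pi_b(z)$.

It remains to apply (iii) to $\Theta=\nu(S-a)-F$. Near $b$ we have
$\Theta=c_*-F=O((b-z)^2)$. Near $a$ we have $\Theta=-F=O((z-a)^2)$ in case (W),
and $\Theta=\nu z-F=O(z)$ in case (D). So $|\Theta|\le Czp^2$, as required.
\end{proof}

\subsection{Initial data}

\begin{proposition}\label{initial}
Let $a\le\sigma\le b$ and
$\delta^2+\delta^{-1}\|\sigma-\Sigma(d/\delta)\|_1\le\mu^2\le1$. If $\delta$ is
smaller than a constant, then $G(\sigma)\le C$ and $\Nc\le C\mu$.
\end{proposition}

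\begin{proof}
We have $\Vc\le C\mu^2$, since $\Sigma(d/\delta)=\chi$ for $|d|\ge C\delta$.
To estimate $\Rc$ we first use the trial function $k=\bar h(d/\delta)$.

Let $\bar Q_s$ be the Hopf--Lax semigroup on $\R$ with $\delta=1$, and
$\bar\eta_s=K_s^{-1}(\bar Q_s\bar h)$. Suppose $\bar h(x)>0$. Since $x^2/2+\bar h$
is convex, $\bar Q_s\bar h$ takes the value $K_s(\bar h(x))$ at the point
$x+s\bar h'(x)$, and for $s<1$ its slope there is $p(\bar h(x))$. In case (D)
these points miss a half-line, on which $\bar\eta_s=0$ by monotonicity. We draw
three conclusions:
\begin{itemize}
\item $(\bar Q_s\bar h)'=p(\bar\eta_s)$ wherever $\bar\eta_s>0$, for $s<1$;
\item $\Sigma$ is a subgradient of $U$ at $\bar Q_1\bar h$, so
$I(\Sigma,\bar Q_1\bar h)=0$;
\item $\bar\eta_1(y)\ge\bar h(y-\max p)$, so
$(\bar h^2-\bar\eta_1^2)(y)\le C\exp(-c|y|)$.
\end{itemize}

As $d$ is $1$-Lipschitz, $(\bar Q_s\bar h)(d/\delta)\le Q_sk\le k$. For small
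$\delta$ the first inequality is an equality on $\{|d|\le r_0\}$, because the
one-dimensional minimiser can be reached along the normal. Outside this tube the
two inequalities place $Q_1k$ in $[a,\psi_a]$ where $d<0$ and in $[\psi_b,b]$
where $d>0$. Hence $I(\Sigma(d/\delta),Q_1k)=0$ almost everywhere. Since $I$ is
Lipschitz in its first argument, $\int I(\sigma,Q_1k)\le C\delta\mu^2$.

In the tube, $v_s=p(\eta_s)\nabla d$ wherever $\rho_s>0$. So on the whole torus
$\rho_se_s\le C\vartheta^2\rho_s(|v_s|^2+p(\eta_s)^2)$. By \eqref{eta},
\[
 \int_0^1\!\!\int\rho_se_s\,ds\le C\int\vartheta^2(k^2-\eta_1^2)
 \le C\int\vartheta^2\exp(-c|d|/\delta)\le C\delta^3 .
\]
Thus $\Rc(\sigma,k)\le C\mu^2$, and \eqref{calib} gives
$G(\sigma)\le G(\sigma,k)\le C$.

We now pass from $k$ to $h$. Let $D=\|h-k\|_2$, and note that
$\|k-\chi\|_1\le C\delta$. Apply \eqref{calib} and \eqref{shift} to both
functions, with $\Lambda=F$ and $\phi=\dv\xi$, and subtract. The integrals over
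$\Gamma$ cancel, leaving
\[
 \Rc\le C\mu^2+G(\sigma,h)-G(\sigma,k)+C\|F(h)-F(k)\|_1+C\delta(\Rc+D).
\]
By \eqref{gap}, $G(\sigma,h)-G(\sigma,k)\le-D^2/(2\delta)$. Since $F'$ is
Lipschitz and $\|F'(k)\|_2^2\le C\delta$, we have
$\|F(h)-F(k)\|_1\le C\sqrt\delta D+CD^2$. For small $\delta$, Young's inequality
gives $\Rc\le C\mu^2$.
\end{proof}

\section{Convergence to the curve flow}

\subsection{A test function adapted to the flow}

We will test \eqref{sg} with
\[
 \Phi=\nu\dv\xi-\vartheta .
\]
Let $B$ be the symmetric matrix field with $u\cdot Bu=D^2\Phi(u,Ju)$ for all
$u\in\R^2$, and let
\[
 Z=2B\xi-(\xi\cdot B\xi)\,\xi .
\]
The coefficient $3/4$ in the definition of $\alpha$ was chosen to give the first
identity below.

\begin{proposition}\label{geometry}
For $0\le t\le T$:
\begin{itemize}
\item[(i)] $\xi\cdot B\xi=0$ and $Z\cdot n=0$ on $\Gamma_t$.
\item[(ii)] $\partial_t\Phi=\nu\dv Z$ on $\Gamma_t$.
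\item[(iii)] $\int_{\Gamma_t}\dv Z=0$ and $\int_{\Gamma_t}D^3\Phi(\xi,\xi,J\xi)=0$.
\item[(iv)] $\frac d{dt}\int\Phi\chi=\int\chi\,(\partial_t\Phi-\nu\dv Z)$.
\end{itemize}
\end{proposition}

\begin{proof}
Near $\Gamma_t$ we have $\dv\xi=-2\alpha r-\kappa(1-\alpha r^2)/(1-r\kappa)$.
So $\Phi=\Phi_0+r\Phi_1+\frac12r^2\Phi_2+O(r^3)$, with
\[
 \Phi_0=-\nu\kappa,\qquad\Phi_1=\tfrac\nu2\kappa^2-A_1,\qquad A_1=2\nu A+1 .
\]
In particular $\Phi_1'+\kappa\Phi_0'=0$, which gives
\[
 \tau\cdot\nabla\Phi=\frac{\partial_\ell\Phi}{1-r\kappa}
 =\Phi_0'+\tfrac12r^2\Phi_2'+O(r^3).
\]
Since $Jn=-\tau$ and the frame does not depend on $r$, it follows that
\[
 n\cdot Bn=-r\Phi_2'+O(r^2),\qquad D^3\Phi(n,n,Jn)\big|_{r=0}=-\Phi_2' .
\]
At $r=0$ we also have
\[
 2\tau\cdot Bn=D^2\Phi(n,n)-D^2\Phi(\tau,\tau)=\Phi_2-\Phi_0''+\kappa\Phi_1 .
\]
As $\xi=n+O(r^2)$, we get $Z=(2\tau\cdot Bn)\tau+(n\cdot Bn)n+O(r^2)$. Hence, on
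$\Gamma_t$,
\[
 \dv Z=(\Phi_2-\Phi_0''+\kappa\Phi_1)'-\Phi_2'
 =\big(\nu\kappa''+\tfrac\nu2\kappa^3-A_1\kappa\big)' .
\]
This proves (i) and (iii). Differentiating $\Phi(t,\gamma)=-\nu\kappa$ in time
and using \eqref{flow} gives
\[
 \partial_t\Phi=-\nu\partial_t\kappa+\nu\kappa'\Phi_1+\tfrac\nu2\kappa^2\Phi_0'
 =-\nu\partial_t\kappa-\nu A_1\kappa' .
\]
By \eqref{mkdv} this is (ii). In (iv), the motion of the boundary contributes a
multiple of $\int_{\Gamma_t}\kappa\kappa'=0$, and $\int\chi\dv Z=0$ by (i).
\end{proof}

\subsection{The thin jet limit}

Below, $h_t$ and $h_t^\ep$ are the exact and entropic depths associated with
$\sigma_t$. They coincide for the SWSG equations, which are the case $\ep=0$.

\begin{theorem}[Thin jet limit]\label{main}
Let Assumptions \ref{profile} and \ref{curve} hold, with $\nu$ given by
\eqref{nu}. There are $\delta_0,C>0$, depending only on the profile and on
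$(E_t)_{t\le T}$, with the following property. Let $0<\delta\le\delta_0$,
$0\le\ep\le1/2$ and $a\le\sigma_0\le b$, and suppose that
\[
 \mu^2:=\delta^2+\delta^{-1}\|\sigma_0-\Sigma(d_0/\delta)\|_1
 +\delta^{-3}\sqrt{\bep}\le1 .
\]
Then every weak solution of \eqref{sg} with initial value $\sigma_0$ satisfies,
for $0\le t\le T$,
\begin{gather}
 \|\sigma_t-\chi_t\|_1+\|h_t-\chi_t\|_1+\|h^\ep_t-\chi_t\|_1\le C\mu,\label{l1}\\
 \frac1\delta\int h_t\,\big|\delta\nabla h_t-p(h_t)\nabla d_t\big|^2\le C\mu^2 .
 \label{vel}
\end{gather}
In particular, $\mu\le2\delta$ if $\sigma_0=\Sigma(d_0/\delta)$ and
$0\le\ep\le\delta^{11}$.
\end{theorem}

\begin{proof}
Note that $\bep/\delta^3\le\mu^2$. By Proposition \ref{initial} and
\eqref{conserve}, $\Nc(0)\le C\mu$ and $G(\sigma_t)\le C$ for all $t$. So
Proposition \ref{average} applies on $[0,T]$, and $\int he\le C\delta\Nc^2$. The
function $\Nc$ is continuous in time, by \eqref{calib}, the conservation of
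$\int U^*(\sigma_t)$, and the continuity of $t\mapsto h_t$ in the uniform norm.
We study the Lipschitz function
\[
 \mathcal M(t)=\int\Phi\,(\sigma_t-\chi_t)
 =\nu\int\sigma_t\dv\xi+c_*|\Gamma_t|+\Vc .
\]

\emph{Step 1: $\mathcal M$ controls the error.} Apply Proposition
\ref{average}(ii) and (iv) in \eqref{calib}, with $\phi=\dv\xi$. This function
has zero mean and equals $-\kappa$ on $\Gamma_t$. We obtain
\[
 \Rc+\Vc=\mathcal M+G(\sigma_t)-c_*|\Gamma_t|
 +\beta\delta\int_{\Gamma_t}\kappa+O(\delta\Nc),
\]
where $\beta$ does not depend on $t$. The length and the total curvature are
constant. Subtracting the same identity at time zero, and using \eqref{conserve}
and Young's inequality, gives
\begin{equation}\label{step1}
 \Nc(t)^2\le2\big(\mathcal M(t)-\mathcal M(0)\big)+C\mu^2 .
\end{equation}

\emph{Step 2: the derivative of $\mathcal M$.} By \eqref{sg}, Proposition
\ref{weak}(i) and \eqref{hoskins}, for almost every $t$,
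\[
 \frac d{dt}\int\Phi\sigma=\int\sigma\,\partial_t\Phi
 +\frac1{\delta^2}\int h\,\nabla\Phi(x+\delta v)\cdot Jv+O(\mu^2).
\]
We expand $\nabla\Phi$ around $x$. The leading term vanishes, because
$hJv=\frac\delta2J\nabla(h^2)$ is divergence free. So the middle term equals
\begin{equation}\label{taylor}
 \frac1\delta\int h\,v\cdot Bv+\frac12\int h\,D^3\Phi(v,v,Jv)
 +O\Big(\delta\int h|v|^4\Big).
\end{equation}
The remainder is $O(\delta^2)$, by \eqref{coer} and the bound on $v$.

In the cubic term we replace $v$ by $p(h)\xi$, at a cost $O(\delta\Nc)$ by
\eqref{cs}. We then apply Proposition \ref{average}(iii) with $\Theta=zp^3$ and
$\phi=D^3\Phi(\xi,\xi,J\xi)$. Since $\int_{\Gamma_t}\phi=0$, the cubic term is
$O(\delta\Nc)$.

For the quadratic term, substituting $v=p(h)\xi+w$ gives the identity
\[
 v\cdot Bv-p(h)\,v\cdot Z
 =w\cdot Bw+(\xi\cdot B\xi)\,p(h)\big(\xi\cdot v-p(h)\big).
\]
By Proposition \ref{geometry}(i) and \eqref{weight},
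$|\xi\cdot B\xi|\,p(h)\le C|\vartheta|\,p(h)\le C\sqrt e$. With
\eqref{elementary}, the right side is therefore $O(e)$. Since
$hp(h)v=\delta\nabla F(h)$,
\[
 \frac1\delta\int h\,v\cdot Bv=-\int F(h)\dv Z+O(\Nc^2)
 =-\nu\int\sigma\dv Z+O(\Nc^2).
\]
The last equality uses Proposition \ref{average}(iv) and
$\int_{\Gamma_t}\dv Z=0$. Inserting these estimates in \eqref{taylor} and using
Proposition \ref{geometry}(iv), we find
\[
 \frac{d\mathcal M}{dt}=\int(\sigma-\chi)(\partial_t\Phi-\nu\dv Z)
 +O(\Nc^2+\mu^2).
\]
By Proposition \ref{geometry}(ii), $|\partial_t\Phi-\nu\dv Z|\le C|\vartheta|$.
So the integral is $O(\Vc)$, and $|d\mathcal M/dt|\le C(\Nc^2+\mu^2)$.

\emph{Step 3: conclusion.} By \eqref{step1} and Gronwall's lemma,
\begin{equation}\label{final}
 \Nc(t)\le C\mu,\qquad\int h_te\le C\delta\mu^2\qquad(0\le t\le T).
\end{equation}
Propositions \ref{average}(i) and \ref{weak}(i) give \eqref{l1}. Since
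$\xi=|\xi|\nabla d$, we have
$|v-p(h)\nabla d|\le|w|+(1-|\xi|)p(h)\le2\sqrt e$, and \eqref{vel} follows.
\end{proof}

\begin{remark}
The order $\delta$ in \eqref{l1} cannot be improved. Indeed $h_t$ is
$C/\delta$-Lipschitz while $\chi_t$ jumps across $\Gamma_t$, so
$\|h_t-\chi_t\|_1\ge c\delta$. In \eqref{vel}, the corresponding integral
$\delta^{-1}\int h|\delta\nabla h|^2$ for the straight jet equals $c_*$ per unit
length. Thus \eqref{vel} is a relative error of order $\mu$ in the geostrophic
velocity, viewed as a function of the depth.
\end{remark}

\begin{remark}
By Remark \ref{patch}, the theorem applies to $\sigma_0=a+(b-a)1_{E_0}$ for every
smooth set $E_0$ and all $0\le a<b$. For a lens surrounded by a dry region, the
limiting normal velocity in dimensional variables is $-\frac16fR^3\kappa'$, where
$R=\sqrt{gb}/f$ is the deformation radius.
\end{remark}

\subsection{Depth contours and later times}

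An $L^1$ error of order $\delta$ would allow the jet to shed many eddies of
diameter $\delta$. The first part of the next theorem excludes eddies of
order-one amplitude. The second part holds for all times, including those after
the curves have touched.

\begin{theorem}\label{cont}
In the setting of Theorem \ref{main}, suppose that $\mu\le2\delta$ and that
$\delta$ is small enough.
\begin{itemize}
\item[(i)] Fix $a<z_1<z_2<b$, on which $C$ and the smallness of $\delta$ may
depend. For $0\le t\le T$,
\[
 |\delta\nabla h_t-p(h_t)\nabla d_t|\le C\delta^{1/4}
 \quad\text{almost everywhere on }\{h_t\ge z_1\}.
\]
For each $z\in[z_1,z_2]$, the whole level set $\{h_t=z\}$ is a Lipschitz graph
$\{\gamma+\zeta_zn\}$ over $\Gamma_t$, with $|\zeta_z|\le C\delta$ and
$|\zeta_z'|\le C\delta^{1/4}$.
\item[(ii)] For every $t\ge0$ there is a set $E_t^\delta\subset\T^2$ such that
\[
 \operatorname{Per}(E_t^\delta)\le|\Gamma_0|+C\delta^{1/2},\qquad
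 \|h_t-a-(b-a)1_{E_t^\delta}\|_2\le C\delta^{1/4},
\]
with $C$ independent of $t$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $a<z_0<z_1$ and $z_2<z_3<b$. Let $h$ be differentiable at $x_0$, with
$h(x_0)>z_0$, and put $\theta=\sqrt{e(x_0)}$. By Proposition \ref{coercive}(i)
and the Lipschitz bound on $h$, we have $he\ge c\theta^2$ on a sector of area
$c\delta^2\theta^2$. So \eqref{final} gives $\theta\le C\delta^{1/4}$, which
proves the first claim.

On the open set $\mathcal O=\{z_0<h<z_3\}$, both $h$ and $p(h)$ are bounded
below. The bound on $e$ and \eqref{weight} show that, almost everywhere on
$\mathcal O$,
\[
 |d|\le C\delta^{1/4},\qquad\delta\partial_rh\ge c,\qquad
 |\delta\partial_\ell h|\le C\sqrt e\le C\delta^{1/4}.
\]
On each component of $\{|d|>r_0/2\}$ we therefore have either $h\le z_0$ or
$h\ge z_3$ throughout. By \eqref{l1}, the first case occurs outside $E_t$ and
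the second inside. Along a normal segment $|r|\le r_0$, the function $h$ is
strictly increasing while it lies in $(z_0,z_3)$. So it takes each value
$z\in[z_1,z_2]$ exactly once, at $r=\zeta_z(\ell)$. The bounds on the derivatives
give $|\zeta_z'|\le C\delta^{1/4}$ and $|\zeta_z-\zeta_{\tilde z}|\le C\delta$
for $z,\tilde z\in[z_1,z_2]$.

Let $\hat h$ and $\hat\chi$ be the truncations of $h$ and $\chi$ to $[z_1,z_2]$,
and set
\[
 \bar\zeta(\ell)=\int_{z_1}^{z_2}\zeta_z(\ell)\,dz
 =\int_{-r_0}^{r_0}(\hat\chi-\hat h)\,dr .
\]
Then $\int_{\Gamma_t}|\bar\zeta|\le C\delta$ by \eqref{l1}. By \eqref{cs},
\[
 \int_{\Gamma_t}|\bar\zeta'|\le\frac C\delta\int_{\mathcal O}\sqrt e
 \le C\Nc\le C\delta .
\]
Hence $|\bar\zeta|\le C\delta$ on each curve, and so $|\zeta_z|\le C\delta$.

(ii) At time zero, $\|F(\eta_s)-F(\chi_0)\|_1\le C\delta$ and $\Rc\le C\delta^2$.
So \eqref{calib} and \eqref{conserve} give $G(\sigma_t)\le c_*|\Gamma_0|+C\delta$
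for all $t\ge0$. Now fix $t$ and set $\bar F=\int_0^1F(\eta_s)\,ds$, with
$\eta_s$ associated with $h_t$. Proposition \ref{identity}(iii) gives
\[
 \int|\nabla\bar F|\le c_*|\Gamma_0|+C\delta,\qquad
 \|\bar F-F(h_t)\|_1\le C\delta .
\]
Since $F(c_*-F)\le Czp^2$, the first bound in \eqref{coer} then gives
$\int\bar F(c_*-\bar F)\le C\delta$. By the coarea formula, there is a level $l$
between $c_*\sqrt\delta$ and $c_*(1-\sqrt\delta)$ for which
$E_t^\delta=\{\bar F>l\}$ satisfies the perimeter bound. For this level,
\[
 |\bar F-c_*1_{E_t^\delta}|\le\frac{\bar F(c_*-\bar F)}{c_*\sqrt\delta},
\]
so $\|F(h_t)-c_*1_{E_t^\delta}\|_1\le C\sqrt\delta$. The $L^2$ bound follows from
$(z-a)^2\le CF(z)$ and $(b-z)^2\le C(c_*-F(z))$.
\end{proof}

\begin{remark}
The theorems do not describe the motion of the curves after contact. In case (D)
they control the depth and its positive contours, but do not exclude shallow
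films of small volume far from the lens. They also do not cover rigid walls,
non-monotone potential vorticity, or the debiased and fully discrete schemes of
\citet{BCFM}. In particular, the channel experiments of that paper lie outside
our hypotheses.
\end{remark}

\end{document}
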